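\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Real Interference Alignment with Perturbed Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motahari, Oveis Gharan, and Khandani proved that the real two-user $X$ channel with fixed, exactly known gains has $\frac43$ Degrees-of-Freedom (DOF) almost surely. We determine how much of this survives when the gains are perturbed. The perturbations are independent over links and channel uses, have a regular density (for example Gaussian or uniform), and are known to the receivers but not to the transmitters. For almost all nominal gains, and for arbitrary sizes in $[0,1]$ of the four perturbations, the capacity region at power $P$ is found to within $O(\log\log P)$ bits.

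If the larger perturbation at Receiver $k$ has size $P^{-\alpha_k/2}$, with $0\le\alpha_1\le\alpha_2\le1$, the total DOF is almost surely $1+\min\{\alpha_1/2,\alpha_2/3\}$. Thus $\frac43$ is retained exactly when $\alpha_2=1$ and $\alpha_1\ge\frac23$. With a common exponent $\alpha$, the total DOF is almost surely $1+\alpha/3$ for the two-user $X$ channel, $1+\alpha\frac{M-1}{M+1}$ for the $X$ channel with $M$ transmitters and two receivers, and $1+\alpha/2$ for the three-user Gaussian Interference Channel (GIC). The upper bounds hold for all nonzero nominal gains and all codes without feedback.
\end{abstract}

\begin{IEEEkeywords}
$X$ channels, interference channels, interference alignment, channel uncertainty, aligned images, Diophantine approximation.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nterference alignment} makes several unwanted signals occupy the room of one. To arrange this, the transmitters must compensate for the channel gains, and any error in the compensation separates the signals again. The value of alignment therefore depends on how accurately the gains are known.

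Alignment was developed for the $X$ channel in \cite{MMK,JS} and for the $K$-user GIC in \cite{CJ}. These schemes need several antennas or gains that vary in a known way. Etkin and Ordentlich \cite{EO} showed that Diophantine approximation can serve instead for certain fixed scalar channels. Motahari, Oveis Gharan, and Khandani \cite{MGK} then proved that the fixed two-user $X$ channel has $\frac43$ DOF almost surely, and that the three-user GIC achieves at least as much. In \cite{MGMK}, the almost sure DOF was shown to be $\frac K2$ for the $K$-user GIC and $\frac{MN}{M+N-1}$ for the $X$ channel with $M$ transmitters and $N$ receivers. General DOF formulas and explicit conditions on the gains of the GIC followed in \cite{WSV,SB}. Niesen and Maddah-Ali \cite{NM} found the sum capacity of the two-user $X$ channel to within a constant, outside an outage set of gains.

Two extremes of channel uncertainty are well understood. Errors of size $P^{-1/2}$ are comparable to the noise and cost no DOF \cite{NM}. If the errors have constant size and satisfy a bounded density condition, Davoodi and Jafar \cite{DJ} proved that the DOF of the $X$ channel and of the GIC fall to one. (Uncertainty over finitely many generic states causes no such loss \cite{GJW}.) For errors of size $P^{-\alpha/2}$ with $0<\alpha<1$, one can align at reduced power, in the spirit of \cite{BT}, and add a common message, as is done for broadcast channels in \cite{YKGY}. For the $X$ channel this yields $1+\alpha/3$. The best upper bound known to us is $\min\{\frac43,1+\alpha\}$, where the second term is the bound of \cite{DJ} for cooperating transmitters. These bounds differ for every $0<\alpha<1$. They even leave open whether $\frac43$ can be kept for all $\alpha\ge\frac13$.

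This paper closes the gap, and does so for arbitrary error sizes on the four links. The $X$ channel theorem of \cite{MGK} is the special case in which all errors vanish. Section II gives the model and describes the results. Section III presents a version of the scheme of \cite{MGK} in which the streams for the two receivers have different amplitudes. Section IV develops the entropy inequalities behind the converse, which is the main new part. Section V applies them to the $X$ channel and the three-user GIC, and Section VI concludes the paper.

\textbf{Notation}: Logarithms are to base two, $\mathbb N=\{0,1,\ldots\}$, and $x^+=\max\{x,0\}$. The floor of a vector is taken componentwise. The Euclidean, sum, and maximum norms are $\|\cdot\|$, $|\cdot|_1$, and $|\cdot|_\infty$. Entropy is $H(\cdot)$ and differential entropy is $\mathrm h(\cdot)$. We assume $P\ge16$ and put
\[
L=\tfrac12\log P,\qquad \lambda=\log L,\qquad A(\eps)=\min\{L,\log(1/\eps)\},
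\]
with $A(0)=L$. A DOF tuple $(d_i)$ is achievable if rates $d_iL-o(L)$ are achievable as $P\to\infty$.

\section{Main Contributions}
There are $M\ge2$ transmitters. At time $t$, Receiver $k$ observes
\begin{equation}\label{model}
Y_k(t)=\sum_{m=1}^M\big(h_{km}+\eps_{km}g_{km}(t)\big)X_m(t)+z_k(t).
\end{equation}
The noise variables $z_k(t)$ are independent standard Gaussians. The \emph{nominal gains} $h_{km}$ are fixed nonzero real numbers. They and the \emph{sizes} $\eps_{km}\in[0,1]$ are known to everyone. The perturbations $g_{km}(t)$ are i.i.d. over $k,m,t$, and are independent of the messages and the noise. Their density $\varphi$ satisfies
\begin{equation}\label{density}
\int u^2\varphi(u)\,du\le1,\qquad \varphi(u)\le\frac{B}{1+|u|}
\end{equation}
for some constant $B$. Each receiver knows the perturbations of its own links, and the transmitters know none of them. There is no feedback, every codeword of length $n$ has energy at most $nP$, and the average error probability must tend to zero.

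``Almost surely'' refers to Lebesgue measure on the nominal gains. Constants in $O(\cdot)$ depend only on the nominal gain matrix and on $B$. In particular, they do not depend on $P$, the sizes, or the code.

In the $X$ channel there are two receivers, and Transmitter $m$ has a message $W_{km}$ of rate $R_{km}$ for Receiver $k$. Put $\eps_k=\max_m\eps_{km}$ and $A_k=A(\eps_k)$. We number the receivers so that $\eps_1\ge\eps_2$, and define
\begin{equation}\label{Gamma}
\Gamma=\min\left\{\frac{A_1}{M},\frac{A_2}{M+1}\right\}.
\end{equation}

\subsection{The $X$ Channel: What Precision Is Worth}
Theorem \ref{thmX} shows that, almost surely, the sum capacity is
\[
L+(M-1)\Gamma+O(\log\log P).
\]
For $M=2$ the sizes are arbitrary, and the whole capacity region is obtained to the same accuracy. For $M\ge3$ we require that at most one link into each Receiver $k$ has size smaller than $\eps_k$. When $M=2$ and all sizes equal $P^{-\alpha/2}$, the total DOF is $1+\alpha/3$.

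\subsection{Keeping $\frac43$: One Receiver Needs Less}
The conclusion of \cite{MGK} remains true if the gains at one receiver are perturbed by $P^{-1/2}$ and those at the other by as much as $P^{-1/3}$. The converse shows that neither exponent can be lowered.

\subsection{Three-user GIC: The Least Precise Cross Link Decides}
Suppose that the largest size is $P^{-\alpha/2}$, with $\alpha\in[0,1]$, and that it occurs on a cross link. Theorem \ref{thmGIC} then determines the DOF region almost surely. The total DOF is $1+\alpha/2$.

\subsection{The Converse: Each Receiver Has a Resolution}
The converse begins with the collision estimate that underlies the aligned images method \cite{DJ}. We use it to select, for each receiver, a quantization level that depends on the time and on the messages. Below this level the interference fills the output. Within $\log(1/\eps)$ bits above it the nominal gains apply, and higher up the inputs count separately. The levels cost only $O(\log\log P)$ bits per symbol to describe. Hence the transmitters remain almost independent when the levels are revealed, and this independence is what improves on the broadcast bound.

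\section{Coding Scheme}
For a block of length $n$, let $G$ denote all the perturbations, and put
\[
V_k=\sum_mh_{km}X_m,\qquad \tilde Y_k=Y_k-z_k,\qquad \bar Y_k=\lfloor\tilde Y_k\rfloor.
\]
The perturbations at other receivers are independent of the messages and of all that Receiver $k$ observes. We may therefore let every receiver know $G$. The following standard facts are used throughout.

\begin{lemma}\label{round}
Let $\xi$ be a random vector in $\mathbb R^n$, and let $\Theta$ be any side information.
\begin{enumerate}
\item[(a)] If a function $\hat\xi$ of $\Theta$ satisfies $E\|\xi-\hat\xi\|^2\le n\rho^2$ with $\rho\ge1$, then $H(\lfloor\xi\rfloor|\Theta)\le n\log\rho+O(n)$.
\item[(b)] If $z$ is a standard Gaussian vector independent of $(W,\xi,\Theta)$, then $I(W;\xi+z|\Theta)\le I(W;\lfloor\xi\rfloor|\Theta)+n/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
An integer random variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Applying this to the coordinates of $\lfloor\xi\rfloor-\lfloor\hat\xi\rfloor$ and using concavity gives (a). Part (b) follows from
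\[
I(W;\xi+z\,|\,\lfloor\xi\rfloor,\Theta)\le\mathrm h(\xi-\lfloor\xi\rfloor+z)-\mathrm h(z)\le n/2.
\]
\end{IEEEproof}

\subsection{Encoding}
Consider one use of the $X$ channel. Fix $\gamma\in[0,\Gamma]$ and let $Q=\lfloor2^\gamma\rfloor$. By (\ref{Gamma}),
\begin{equation}\label{levels}
\eps_1Q^M\le1,\qquad \eps_2Q^{M+1}\le1,\qquad (M+1)\gamma\le L.
\end{equation}
The data symbols $u_{km}$ are independent and uniform on $\{1,\ldots,Q\}$. Transmitter $m$ forms
\begin{equation}\label{input}
X_m=\frac{\beta Q^M}{h_{2m}}\,u_{1m}+\frac{Q^{M-1}}{h_{1m}}\,u_{2m},
\end{equation}
where $\beta\in[1,2]$ is chosen below. The streams that must align at Receiver 1, whose gains are less precise, have the smaller amplitude.

\subsection{Received Signal and Interference Alignment}
Write $u_k=(u_{k1},\ldots,u_{kM})$ and $J_k=\sum_mu_{km}$. Define vectors $\theta$, $\theta'$, and $\theta(G)$ by
\[
\theta_m=\frac{h_{1m}}{h_{2m}},\qquad \theta'_m=\frac{h_{2m}}{h_{1m}},\qquad \theta_m(G)=\frac{h_{1m}+\eps_{1m}g_{1m}}{h_{2m}},
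\]
and put
\[
\xi_1=\beta Q^M\,\theta(G)\cdot u_1+Q^{M-1}J_2,\qquad
\xi_2=Q^{M-1}\,\theta'\cdot u_2+\beta Q^MJ_1.
\]
Then $\tilde Y_1-\xi_1=\sum_m\eps_{1m}g_{1m}Q^{M-1}u_{2m}/h_{1m}$ and $\tilde Y_2-\xi_2=\sum_m\eps_{2m}g_{2m}X_m$. By (\ref{levels}), both have second moment $O(1)$. Lemma \ref{round}(a) gives
\begin{equation}\label{leak}
H(\lfloor\xi_k\rfloor\,|\,\bar Y_k)=O(1).
\end{equation}
Thus the interference is aligned up to the noise level. The desired streams at Receiver 1, however, have the perturbed coefficients $\theta(G)$.

\subsection{Decoding}
We use the convergence part of the Khintchine-Groshev theorem.

\begin{theorem}[Khintchine-Groshev, see \cite{Spr}]
Let $\psi$ be a positive function with $\sum_{q\ge1}q^{r-1}\psi(q)<\infty$. For almost every $x\in\mathbb R^r$, the inequality $|p+x\cdot q|<\psi(|q|_\infty)$ has finitely many solutions $p\in\mathbb Z$, $q\in\mathbb Z^r\setminus\{0\}$.
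\end{theorem}

Take $r=M-1$ and $\psi(q)=q^{1-M}/\log^2(2q)$. It follows that, for almost all nominal gains, there is $c>0$ with
\begin{equation}\label{dioph}
\min\{|\theta\cdot v|,|\theta'\cdot v|\}\ge\frac{c}{|v|_\infty^{M-1}\log^2(2|v|_\infty)}
\quad\text{for all } v\in\mathbb Z^M\setminus\{0\}.
\end{equation}

\begin{lemma}\label{streams}
If (\ref{dioph}) holds, then some $\beta\in[1,2]$ gives $I(u_{km};\bar Y_k|G)\ge\gamma-O(\lambda)$ for all $k$ and $m$.
\end{lemma}
\begin{IEEEproof}
We may assume $Q\ge2$. In this proof $v\in\mathbb Z^M$ and $w\in\mathbb Z$ range over $|v|_\infty<Q$ and $|w|<MQ$. Applying (\ref{dioph}) to differences shows that the number of $v$ with $\theta\cdot v$ in a given interval of length $\rho$ is at most
\begin{equation}\label{count}
O(L^2)\,(1+\rho Q^{M-1}).
\end{equation}
The same holds for $\theta'$.

Let $\beta$ be uniform on $[1,2]$ and independent of everything else. Let $N_1$ and $N_2$ count the pairs $(v,w)$ that satisfy, respectively,
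\[
|\beta Q^M\theta(G)\cdot v+Q^{M-1}w|<1,\qquad |Q^{M-1}\theta'\cdot v+\beta Q^Mw|<1.
\]
We claim that $E[N_k]=O(L^2)$. For $N_2$, only $O(1)$ values of $w$ are possible, and each confines $\theta'\cdot v$ to an interval of length $2Q^{1-M}$. The claim follows from (\ref{count}).

For $N_1$, let $\nu(\rho)$ count the $v$ with $|\theta(G)\cdot v|\le\rho$. By (\ref{levels}),
\[
|\theta(G)\cdot v-\theta\cdot v|\le O(Q^{1-M})\sum_m|g_{1m}|.
\]
Hence (\ref{count}) gives $E[\nu(\rho)]\le O(L^2)(1+\rho Q^{M-1})$. The pairs with $w=0$ contribute at most $E[\nu(Q^{-M})]=O(L^2)$. For $w\ne0$, put $D=Q^{M-1}|w|\ge Q$. A pair $(v,w)$ can be counted only if
\[
D/4\le Q^M|\theta(G)\cdot v|\le2D,
\]
and then only for $\beta$ in an interval of length at most $8/D$. So this $w$ contributes at most $(8/D)\,E[\nu(2|w|/Q)]=O(L^2/Q)$. Summing over $w$ proves the claim.

For two independent choices of the data symbols, the difference of $u_k$ takes any given value with probability at most $Q^{-M}$. Independently, the difference of $J_{3-k}$ takes any given value with probability at most $Q^{-1}$. The two values of $\lfloor\xi_k\rfloor$ therefore agree with probability at most $N_kQ^{-M-1}$, given $(G,\beta)$. By Jensen's inequality,
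\[
H(\lfloor\xi_k\rfloor\,|\,G,\beta)\ge(M+1)\log Q-O(\lambda).
\]
Since $H(\lfloor\xi_k\rfloor\,|\,u_k,G,\beta)\le H(J_{3-k})\le\log(MQ)$, we obtain $H(u_k\,|\,\lfloor\xi_k\rfloor,G,\beta)=O(\lambda)$. Fix a value of $\beta$ for which the sum of these two entropies is at most its average. Then (\ref{leak}) gives $H(u_k|\bar Y_k,G)=O(\lambda)$, which proves the lemma.
\end{IEEEproof}

\subsection{The Common Layer}
The remaining power carries a codeword that every receiver decodes. The next lemma applies to both the $X$ channel and the GIC.

\begin{lemma}\label{common}
Let $0\le A'\le L$. Associate independent, finitely valued variables $u_i$ with the messages. Let each $X_m\in\mathbb R^n$ be a function of the variables of Transmitter $m$, with $E\|X_m\|^2=O(n4^{A'})$. Suppose that $I(u_i;\bar Y_k|G)\ge nr_i$ whenever message $i$ is intended for Receiver $k$. Then, for every probability vector $(\omega_i)$, the rates
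\[
\big(r_i+\omega_i(L-A')-O(1)\big)^+
\]
are achievable.
\end{lemma}
\begin{IEEEproof}
For $0<\delta\le|h_{km}|/2$, condition (\ref{density}) gives
\[
\Pr\{|h_{km}+\eps_{km}g_{km}|<\delta\}\le4B\delta/|h_{km}|.
\]
Hence $E\log|h_{km}+\eps_{km}g_{km}|\ge-O(1)$, uniformly in the size.

Scale all inputs by a constant so that their power is at most $P/3$. Let one transmitter add an independent white Gaussian vector $X_0$ of power $P/3$. At every receiver, $\mathrm h(Y_k|G)\ge nL-O(n)$ and $\mathrm h(Y_k|X_0,G)\le nA'+O(n)$. Thus
\[
I(X_0;Y_k|G)\ge n(L-A')-O(n).
\]
By Lemma \ref{round}(a), the triple $(Y_k,X_0,G)$ determines the original $\bar Y_k$ up to $O(n)$ bits. So $I(u_i;Y_k|X_0,G)\ge nr_i-O(n)$.

Use independent random codebooks over many such blocks. Each receiver decodes the $X_0$ codeword first, and then decodes each of its own messages while treating the others as noise. The $X_0$ codeword can serve any one message, and time sharing gives the weights $\omega_i$.
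\end{IEEEproof}

Lemmas \ref{streams} and \ref{common}, with $A'=(M+1)\gamma$, prove the following.

\begin{theorem}\label{thmach}
Suppose that (\ref{dioph}) holds, as it does almost surely. For every $\gamma\in[0,\Gamma]$ and every probability vector $(\omega_{km})$, the $X$ channel achieves the rates
\[
R_{km}=\big(\gamma+\omega_{km}(L-(M+1)\gamma)-O(\lambda)\big)^+.
\]
\end{theorem}

\section{Limits on Alignment}
In this section the nominal gains are arbitrary nonzero numbers. Fix an achievable rate tuple and a code for it whose length $n$ is so large that the error terms in Fano's inequality are at most $n$. Let $W$ be the tuple of all messages. We write $x\lesssim y$, or $y\gtrsim x$, for $x\le y+O(n\lambda)$.

Let $W'$ be a set of messages for Receiver $k$ with total rate $R'$, and let $U$ be a set of other messages. Fano's inequality and Lemma \ref{round} give
\begin{equation}\label{fano}
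nR'\lesssim H(\bar Y_k|G,U)-H(\bar Y_k|G,U,W'),\qquad H(\bar Y_k)\le nL+O(n).
\end{equation}

\subsection{Collisions: The Resolution of a Receiver}
\begin{definition}
Let $U$ be a proper subset of the messages. A transmitter is \emph{active} if it has a message outside $U$. Receiver $k$ is \emph{regular for $U$ with size $\eps$} if $\eps$ is the largest $\eps_{km}$ over the active transmitters, and at most one active transmitter has $\eps_{km}<\eps$.
\end{definition}

If at most two transmitters are active, every receiver is regular.

\begin{lemma}\label{ball}
Let Receiver $k$ be regular for $U$ with size $\eps$. Let $\Delta\in\mathbb R^M$ vanish at the inactive transmitters, and put $v=\sum_mh_{km}\Delta_m$. Then
\[
\Pr\Big\{\Big|v+\sum_m\eps_{km}g_{km}\Delta_m\Big|<1\Big\}\le\frac{O(1)}{\max\{1,|v|,\eps|\Delta|_\infty\}}.
\]
\end{lemma}
\begin{IEEEproof}
Call the probability $p$, and put $\delta_m=\eps_{km}|\Delta_m|$. If $\delta_m>0$ and the other perturbations are fixed, the event confines $g_{km}$ to an interval of length $2/\delta_m$. Hence $p\,\delta_m\le2B$ for every $m$.

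If $|v|\ge2$, the event also forces $\delta_m|g_{km}|\ge|v|/(2M)$ for some $m$. At such values of $g_{km}$ the density is at most $2MB\delta_m/|v|$. A union bound over $m$ gives $p|v|\le4M^2B$. So $p|v|=O(1)$ in all cases.

We have shown that $p\,\eps|\Delta_m|=O(1)$ for all $m$, except possibly for one active $m_0$ with $\eps_{km_0}<\eps$. For that index the same bound follows from
\[
|h_{km_0}|\,\eps|\Delta_{m_0}|\le|v|+\sum_{m\ne m_0}|h_{km}|\,\eps|\Delta_m|.
\]
\end{IEEEproof}

A \emph{resolution} is a vector $s\in\mathbb N^n$. For $\xi\in\mathbb R^n$, define
\[
[\xi]_s=\big(\lfloor2^{-s_t}\xi(t)\rfloor\big)_{t=1}^n.
\]
We write $[X]_s$ and $[\eps X]_s$ for the $M$-tuples $([X_m]_s)_m$ and $([\eps X_m]_s)_m$. If $s'\ge s$ componentwise, then $[\xi]_{s'}$ is a function of $[\xi]_s$. Given $[\xi]_s$, the vector $\lfloor\xi\rfloor$ has $2^{|s|_1}$ possible values.

The next lemma is the main step. Its first inequality is the collision argument of \cite{DJ}. Later work in that line \cite{DJsum} splits signals at fixed power levels, whereas here the levels are selected by the code and the messages. Optimizing over scales in this way is also reminiscent of the dimension profiles of \cite{FH}.

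\begin{lemma}\label{resolution}
Let Receiver $k$ be regular for $U$ with size $\eps$. There is a resolution $S$, which is a function of $W$, such that $H(S)=O(n\lambda)$ and
\[
H(\bar Y_k|G,U)\gtrsim H\big([V_k]_S,[\eps X]_S\,\big|\,U,S\big)+E|S|_1.
\]
\end{lemma}
\begin{IEEEproof}
For a fixed resolution $s$, put $Z_s=([V_k]_s,[\eps X]_s)\in\mathbb Z^d$, where $d=(M+1)n$. For each value $u$ of $U$, define
\[
q_{u,s}(z)=3^{-d}\Pr\{|Z_s-z|_\infty\le1\,|\,U=u\},\qquad
\kappa(s)=\prod_{t=1}^n\frac1{(s_t+1)(s_t+2)}.
\]
Then $q_{u,s}$ is a probability distribution on $\mathbb Z^d$, and $\kappa$ is one on $\mathbb N^n$.

Let $w$ be a value of $W$, and let $u$ be the corresponding value of $U$. Draw $W^*$ from the law of $W$ given $U=u$, independently of $G$. Let $\pi(w)$ be the probability, over $W^*$ and $G$, that $w$ and $W^*$ produce the same $\bar Y_k$. Jensen's inequality, applied to the average over $G$, gives
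\begin{equation}\label{jensen}
H(\bar Y_k|G,U)\ge E[-\log\pi(W)].
\end{equation}

Consider a value $w^*$ of $W^*$. Let $\Delta(t)\in\mathbb R^M$ and $v(t)$ be the differences of the inputs and of $V_k(t)$ between $w$ and $w^*$. Let $s_t$ be the least element of $\mathbb N$ with
\[
\max\{|v(t)|,\eps|\Delta(t)|_\infty\}<2^{s_t}.
\]
Then $|Z_s(w^*)-Z_s(w)|_\infty\le1$. By Lemma \ref{ball} and independence over time, $w$ and $w^*$ produce the same $\bar Y_k$ with probability at most $2^{O(n)-|s|_1}$. Grouping the values $w^*$ according to $s$, we get
\[
\pi(w)\le2^{O(n)}\sum_{s\in\mathbb N^n}2^{-|s|_1}q_{u,s}(Z_s(w))
\le2^{O(n)}\max_s\frac{2^{-|s|_1}q_{u,s}(Z_s(w))}{\kappa(s)}.
\]
The maximum is attained, because the ratio is positive and tends to zero as $|s|_1\to\infty$. Let $S(w)$ be a maximizer.

Since each $q_{u,s}$ is a probability distribution, $E[-\log q_{U,S}(Z_S)]\ge H(Z_S|U,S)$. Substituting in (\ref{jensen}) yields
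\begin{equation}\label{almost}
H(\bar Y_k|G,U)\ge H(Z_S|U,S)+E|S|_1-E[-\log\kappa(S)]-O(n).
\end{equation}
Put $\bar s=E|S|_1/n$, which is finite because $W$ takes finitely many values. By concavity,
\[
H(S)\le E[-\log\kappa(S)]\le2n\log(2+\bar s).
\]
Now (\ref{fano}) and (\ref{almost}) give $\bar s-2\log(2+\bar s)\le L+O(1)$, so $\bar s=O(L)$. Therefore $E[-\log\kappa(S)]=O(n\lambda)$, and both assertions follow.
\end{IEEEproof}

\subsection{Independent Transmitters: Aligned Signals Still Take Room}
Let $\Sigma$ be a function of $W$ with $H(\Sigma)=O(n\lambda)$, and let $S$ be a resolution determined by $\Sigma$. Disjoint sets $W'$ and $W''$ of messages remain almost independent given $\Sigma$:
\begin{equation}\label{indep}
I(W';W''|\Sigma)\le I(W';W'')+H(\Sigma)\lesssim0.
\end{equation}
Also, for every receiver $j$ and every set $U$ of messages,
\begin{equation}\label{coarse}
H(\bar Y_j|G,U)\lesssim H([\tilde Y_j]_S\,|\,G,U,\Sigma)+E|S|_1.
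\end{equation}

\begin{lemma}\label{window}
Let $\Sigma$ and $S$ be as above, let $U$ leave $\mu$ transmitters active, and let $\eps\in[0,1]$. For a receiver $k$, put
\[
T=[\eps X]_S,\qquad a=H(T|U,\Sigma),\qquad b=H([V_k]_S\,|\,T,U,\Sigma).
\]
Then
\begin{equation}\label{inputs}
H([X]_S\,|\,U,\Sigma)\lesssim a+\mu b,
\end{equation}
and every receiver $j$ satisfies
\begin{equation}\label{outputs}
H(\bar Y_j|G,U)\lesssim a+\min\{\mu b,\,nA(\eps)\}+E|S|_1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $W^m$ be the messages of an active Transmitter $m$, let $W^{-m}$ be all other messages, and let $U^m=U\cap W^m$. Since $h_{km}\ne0$, Lemma \ref{round}(a) shows that $[V_k]_S$, $W^{-m}$, and $\Sigma$ determine $[X_m]_S$ up to $O(n)$ bits. Therefore
\begin{align*}
b&\gtrsim H([X_m]_S\,|\,T,U,W^{-m},\Sigma)\\
&=H([X_m]_S\,|\,[\eps X_m]_S,U^m,W^{-m},\Sigma)\\
&\ge H([X_m]_S\,|\,[\eps X_m]_S,U^m,\Sigma)-I(W^m;W^{-m}|\Sigma)\\
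&\gtrsim H([X_m]_S\,|\,T,U,\Sigma).
\end{align*}
The third line holds because, given $\Sigma$, the variables $[X_m]_S$, $[\eps X_m]_S$, and $U^m$ are functions of $W^m$. The last line uses (\ref{indep}). Summing over the active transmitters gives (\ref{inputs}).

Given $G$ and $\Sigma$, the tuple $[X]_S$ determines $2^{-S_t}\tilde Y_j(t)$ with mean square error $O(1)$. So the entropy on the right of (\ref{coarse}) is $\lesssim a+\mu b$. If $\eps>0$, then $T$ determines the same quantity with mean square error $O(\eps^{-2})$, and that entropy is $\lesssim a+n\log(1/\eps)$. It is also at most $H(\bar Y_j)\lesssim nL$. These three bounds give (\ref{outputs}).
\end{IEEEproof}

For cooperating transmitters, the argument of \cite{DJ} bounds the difference of two output entropies by about $nA(\eps)$. Independence reduces this by a constant factor.

\begin{theorem}\label{thmdiff}
Suppose that $U$ leaves $\mu$ transmitters active and that Receiver $k$ is regular for $U$ with size $\eps$. Then every receiver $j$ satisfies
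\[
H(\bar Y_j|G,U)-H(\bar Y_k|G,U)\lesssim\Big(1-\frac1\mu\Big)nA(\eps).
\]
\end{theorem}
\begin{IEEEproof}
Take $S$ from Lemma \ref{resolution}, and apply Lemma \ref{window} with $\Sigma=S$. Then $H(\bar Y_k|G,U)\gtrsim a+b+E|S|_1$. Subtract this from (\ref{outputs}), and use
\[
\min\{\mu b,nA(\eps)\}\le\frac1\mu\,\mu b+\Big(1-\frac1\mu\Big)nA(\eps).
\]
\end{IEEEproof}

From now on, $W_k$ denotes the set of messages for Receiver $k$, and $R_k$ is their total rate. Let $r$ be the rate of one message for another receiver $j$, and let $U$ consist of all messages except this one. Theorem \ref{thmdiff} with $\mu=1$ gives
\[
nr\lesssim H(\bar Y_j|G,U)\lesssim H(\bar Y_k|G,U)\le H(\bar Y_k|G,W_k).
\]
With (\ref{fano}), this recovers the familiar bound of \cite{JS,CJ} in the present model:
\begin{equation}\label{classic}
R_k+r\le L+O(\lambda).
\end{equation}

\section{Capacity and Degrees of Freedom}
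\subsection{$X$ Channel: Capacity to Within $O(\log\log P)$ Almost Surely}
\begin{theorem}\label{thmX}
Consider the $X$ channel (\ref{model})--(\ref{density}) with $M\ge2$ transmitters and two receivers. Suppose that at most one link into each Receiver $k$ has size smaller than $\eps_k$, which is automatic for $M=2$.
\begin{enumerate}
\item[(a)] For all nonzero nominal gains, the sum capacity is at most $L+(M-1)\Gamma+O(\lambda)$.
\item[(b)] If (\ref{dioph}) holds, and hence almost surely, the sum capacity equals $L+(M-1)\Gamma+O(\lambda)$.
\item[(c)] If (\ref{dioph}) holds and $M=2$, the capacity region is within $O(\lambda)$ bits per message of the set of nonnegative rate tuples whose sum $R_{\rm sum}$ satisfies
\begin{equation}\label{region}
R_{\rm sum}\le L+\min\Big\{R_{11},R_{12},R_{21},R_{22},\frac{A_1}2,\frac{A_2}3\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
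The set $W_k$ leaves all $M$ transmitters active, and Receiver $k$ is regular for $W_k$ with size $\eps_k$. By (\ref{fano}) and Theorem \ref{thmdiff},
\begin{align}
n(R_1+R_2)&\lesssim nL-H(\bar Y_1|G,W_1)+H(\bar Y_2|G,W_1)\nonumber\\
&\lesssim nL+\frac{M-1}{M}\,nA_1.\label{first}
\end{align}

The second bound uses both receivers. Let $S_k$ be the resolution given by Lemma \ref{resolution} for Receiver $k$ and $U=W_k$. Put $\Sigma=(S_1,S_2)$, and let $S$ be the componentwise maximum of $S_1$ and $S_2$. With $e_k=E|S_k|_1$ and $e=E|S|_1$, we have
\begin{equation}\label{max}
e\le e_1+e_2.
\end{equation}
Define
\begin{gather*}
T=[\eps_2X]_S,\qquad F_k=([V_k]_S,[\eps_kX]_S),\\
a_k=H(T|W_k,\Sigma),\qquad b_k=H([V_k]_S\,|\,T,W_k,\Sigma).
\end{gather*}
Since $S\ge S_k$, the variable $F_k$ is a function of $\Sigma$ and $([V_k]_{S_k},[\eps_kX]_{S_k})$. Since $\eps_2\le\eps_k$, it determines $T$ up to $O(n)$ bits. Lemma \ref{resolution} therefore gives
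\begin{equation}\label{interf}
H(\bar Y_k|G,W_k)\gtrsim H(F_k|W_k,\Sigma)+e_k\gtrsim a_k+b_k+e_k.
\end{equation}

We bound the full output entropy in three ways:
\begin{equation}\label{three}
H(\bar Y_k|G)\lesssim\min\big\{nL,\ \ H(F_k|\Sigma)+e,\ \ H(T|\Sigma)+nA_2+e\big\}.
\end{equation}
The first bound is in (\ref{fano}). The second follows from (\ref{coarse}), because $\eps_{km}\le\eps_k$ implies that $F_k$ and $G$ determine $2^{-S_t}\tilde Y_k(t)$ with mean square error $O(1)$. The third is (\ref{outputs}) with $U$ empty and $\eps=\eps_2$.

Let $j=3-k$. For any function $F$ of $W$, inequality (\ref{indep}) gives
\[
I(W_k;F|\Sigma)\le I(W_k;W_j|\Sigma)+H(F|W_j,\Sigma)\lesssim H(F|W_j,\Sigma).
\]
In particular, $I(W_k;T|\Sigma)\lesssim a_j$. Moreover, $[X]_S$ determines $F_k$ up to $O(n)$ bits. So (\ref{inputs}), applied to Receiver $j$ with $U=W_j$ and $\eps=\eps_2$, gives
\[
I(W_k;F_k|\Sigma)\lesssim H([X]_S\,|\,W_j,\Sigma)\lesssim a_j+Mb_j.
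\]
Subtracting (\ref{interf}) from the three bounds in (\ref{three}), we obtain
\begin{align}
nR_k&\lesssim nL-a_k-b_k-e_k,\label{b1}\\
nR_k&\lesssim a_j+Mb_j+e-e_k,\label{b2}\\
nR_k&\lesssim a_j+nA_2-b_k+e-e_k.\label{b3}
\end{align}
Multiply (\ref{b1}), (\ref{b2}), and (\ref{b3}) by $M+1$, $2$, and $M-1$, respectively, and sum over $k=1,2$. The coefficient of each $a_k$ is $-(M+1)+2+(M-1)=0$. The coefficient of each $b_k$ is $-(M+1)+2M-(M-1)=0$. Dividing by $2(M+1)$ leaves
\[
n(R_1+R_2)\lesssim nL+\frac{M-1}{M+1}\,nA_2+(e-e_1-e_2).
\]
Together with (\ref{max}) and (\ref{first}), this proves (a).

For (b), take $\gamma=\Gamma$ in Theorem \ref{thmach}. The sum rate is at least
\[
2M\Gamma+L-(M+1)\Gamma-O(\lambda)=L+(M-1)\Gamma-O(\lambda).
\]

For (c), part (a) and the four instances of (\ref{classic}) show that every achievable tuple satisfies (\ref{region}) up to $O(\lambda)$. Conversely, let a tuple satisfy (\ref{region}), and put $\gamma=(R_{\rm sum}-L)^+$. Then $\gamma\le\Gamma$, every $R_{km}$ is at least $\gamma$, and $\sum_{k,m}(R_{km}-\gamma)\le L-3\gamma$. Theorem \ref{thmach} achieves this tuple up to $O(\lambda)$.
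\end{IEEEproof}

\begin{remark}
Let $M=2$ and $\eps_k=P^{-\alpha_k/2}$ with $0\le\alpha_1\le\alpha_2\le1$. Then $A_k=\alpha_kL$, and the total DOF is almost surely
\[
1+\min\Big\{\frac{\alpha_1}2,\frac{\alpha_2}3\Big\}.
\]
This equals $\frac43$ if and only if $\alpha_1\ge\frac23$ and $\alpha_2=1$. If all sizes are zero, then $A_1=A_2=L$, and Theorem \ref{thmX} returns the $\frac43$ DOF of \cite{MGK}. In that case an error term of order $\log\log P$ for the sum capacity can also be deduced from \cite{NM}.
\end{remark}

\subsection{Three-user GIC: $\text{DOF}=1+\alpha/2$ Almost Surely}
Now $M=3$, there are three receivers, and Transmitter $k$ has a single message $W_k$, intended for Receiver $k$. We use the following result of \cite{MGMK}. For almost all gains, the unperturbed three-user GIC with power $P'$ achieves the rate $\frac14\log P'-o(\log P')$ for all users simultaneously.

\begin{theorem}\label{thmGIC}
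Consider the three-user GIC (\ref{model})--(\ref{density}). Suppose that the largest of the nine sizes is $P^{-\alpha/2}$, where $\alpha\in[0,1]$, and that it occurs on a cross link. For all nonzero nominal gains, the DOF region is contained in the set of nonnegative triples with
\begin{equation}\label{regionGIC}
d_1+d_2+d_3\le1+\min\Big\{d_1,d_2,d_3,\frac\alpha2\Big\}.
\end{equation}
Almost surely the two sets are equal, and the total DOF is $1+\alpha/2$.
\end{theorem}
\begin{IEEEproof}
Number the users so that the cross link in question enters Receiver 1. Three applications of (\ref{fano}) give
\begin{align*}
n(R_1+R_2+R_3)\lesssim nL&+\big[H(\bar Y_2|G,W_1)-H(\bar Y_1|G,W_1)\big]\\
&+\big[H(\bar Y_3|G,W_1,W_2)-H(\bar Y_2|G,W_1,W_2)\big].
\end{align*}
Two transmitters are active in the first bracket, and Receiver 1 is regular with size $P^{-\alpha/2}$. One transmitter is active in the second. By Theorem \ref{thmdiff}, the brackets are $\lesssim n\alpha L/2$ and $\lesssim0$, respectively. The remaining constraints in (\ref{regionGIC}) follow from (\ref{classic}).

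Conversely, let a triple satisfy (\ref{regionGIC}), and put $\delta=(d_1+d_2+d_3-1)^+$. Then $\delta\le\alpha/2$, every $d_k$ is at least $\delta$, and $\sum_k(d_k-\delta)\le1-2\delta$. If $\delta=0$, the common layer of Lemma \ref{common} suffices.

Otherwise put $A'=2\delta L$. Take a long code from \cite{MGMK} for the unperturbed channel with power $4^{A'}$, and call its messages $u_1,u_2,u_3$. Fano's inequality and Lemma \ref{round}(b) give
\[
I(u_k;\lfloor V_k\rfloor)\ge n(\delta L-o(L)).
\]
Every size is at most $2^{-A'}$, so $E\|\tilde Y_k-V_k\|^2=O(n)$. By Lemma \ref{round}(a) and the independence of $u_k$ and $G$, we get $I(u_k;\bar Y_k|G)\ge n(\delta L-o(L))$. Lemma \ref{common} adds $1-2\delta$ DOF, divided among the users in any proportion. This achieves the triple.
\end{IEEEproof}

\section{Conclusion}
We extended the almost sure $\frac43$ DOF theorem for the two-user $X$ channel to gains with i.i.d. perturbations that only the receivers know. For almost all nominal gains, the capacity region was determined to within $O(\log\log P)$ bits, uniformly in the four perturbation sizes. This identifies the exact precision exponents at which $\frac43$ is retained. The same inequalities give the almost sure total DOF of $X$ channels with two receivers and of the three-user GIC, under the conditions on the sizes in Theorems \ref{thmX} and \ref{thmGIC}.

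Two cases are not settled here. The converse uses the independence of the perturbations over time, so it does not cover an unknown error that is drawn once and then stays fixed. We also do not determine the DOF of the perturbed GIC with four or more users, or of perturbed $X$ channels with three or more receivers.

\end{document}
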